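# How to obtain interpretability without losing generalization performance

Claude

*Autonomous unpublished manuscript*

**Abstract**: A prediction model is often required both to generalize well and to stay close to a model that people can read. In this paper, the optimal bound for the sum of the two errors is shown to be of the same order as the optimal bound for the excess risk alone. Suppose that some algorithm, of any kind, attains excess risk $\varepsilon$ against a bounded class of interpretable models. Then the same excess risk is attained, with nearly the same sample size, by a model whose mean square distance to one member of the class is $O(\varepsilon)$. This member can be made at least as accurate as any member proposed in advance. Nothing is assumed about the convexity or complexity of the class or about the data distribution, and both the square and the logistic loss are covered. If every single prediction must lie within $\eta$ of its explanation, excess risk $O(\min\{\sqrt\varepsilon,\varepsilon/\eta\})$ is attained. Neither order can be improved in general. The result is applied to kernel learning with an arbitrary set of interpretation models.

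## 1. Introduction

Before acting on a prediction, a physician or an engineer wants to compare it with something that can be inspected, such as a small decision tree, a sparse formula or a physical law. The comparison is useful only if the readable model is faithful to the model that makes the predictions [2]. Faithfulness is a constraint on learning, and its statistical price should be known.

Zhao et al. [1] made this question quantitative. They measured interpretability by the *interpretation distance*, the variance of the difference between the prediction model and an interpretation model. They posed the equilibrium problem between this distance and the risk, and bounded the sum of the two for one fixed interpretation model and a compact convex hypothesis space. In practice the interpretation model must itself be chosen from a class, and natural classes are far from convex.

Two lines of work bear on the problem. In interpretable learning, Dziugaite et al. [3] treated interpretability as a constraint on empirical risk minimization. Bertsimas et al. [4] computed trade-off curves, Bressan et al. [5] studied approximation by decision trees, and Schwartz et al. [6] trained trees that defer to a black box.

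In statistical learning theory, Lee et al. [7] and Juditsky et al. [8] showed that *proper* learners, which output a member of the class, can be quadratically worse than unrestricted ones. Audibert [9], Lecué and Rigollet [10], and Gaïffas and Lecué [11] obtained optimal rates for finite classes by mixing members. Rakhlin et al. [12], Liang et al. [13] and Mendelson [14] treated infinite classes in terms of entropy or localized complexities. These results do not bound the distance from the output to the class, and a mixture of two different trees is usually close to neither. Vaškevičius and Zhivotovskiy [15] showed that nonlinear predictors can beat least squares even on a convex class. In multiclass classification, some learnable classes have no proper learner at all [16]. Rounding the output to the nearest member works for realizable data and a known marginal distribution [17], but it does not preserve the excess risk of a misspecified model.

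How close to a single interpretable model can an optimal prediction model be? What is the optimal bound for the sum of the two errors? Can a given black box be made interpretable without losing its guarantee? What is the price if each individual prediction must be explained?

This paper answers these questions by a reduction that applies to every bounded class, including classes whose optimal rate is unknown. The setting is introduced first, and the size of a class is estimated from the mere existence of a learner. The main theorem (Theorem 3) and its optimality are then stated, and the learning framework behind it is described and applied to kernel learning. The longer proofs are collected in Section 8.

Several tools are borrowed. The use of local entropy with Fano's inequality is classical [18], and empirical nets are used as in [12]. Fitting the negative gradient comes from boosting [19], and random relabeling from agnostic boosting [20]. A black box is run on many relabelings in [21], and on rescaled residuals in [22]. The new ingredient is an amplification step (Lemma 4), which turns an arbitrary learner into a source of very short corrections.

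## 2. Learning framework of unrestricted machine learning

Suppose $\rho$ is an unknown probability measure on $Z=X\times Y$, with marginal $\rho_X$. The norm of $L^2(\rho_X)$ is $\|\cdot\|$. A *prediction model* is a measurable function $f:X\to[-2,2]$, and its risk is $\mathcal E(f)=\int\ell(f(x),y)\,d\rho$. Empirical versions on a sample $S$ carry the subscript $S$.

The loss $\ell$ is bounded and twice differentiable in its first argument. We assume that for some $\kappa\ge1$ and two labels $y_+,y_-$,

$$|\ell'(s,y)|\le\kappa,\qquad 1/\kappa\le\ell''(s,y)\le\kappa\qquad(|s|\le2,\ y\in Y),\tag{1}$$

$$\ell'(s,y_+)\le-1/\kappa,\qquad \ell'(s,y_-)\ge1/\kappa\qquad(|s|\le3/2).\tag{2}$$

The square loss with $Y=[-2,2]$ satisfies both conditions. So does the logistic loss $\ln(1+e^{-Bys})$ with $Y=\{\pm1\}$ and any fixed $B>0$. The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change from line to line. By Taylor's formula,

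$$\frac{\|f'-f\|^2}{2\kappa}\le\mathcal E(f')-\mathcal E(f)-\int\ell'(f(x),y)\,(f'-f)(x)\,d\rho\le\frac{\kappa\|f'-f\|^2}{2}\tag{3}$$

for any two prediction models $f,f'$.

**Definition 1.** Suppose $0<\varepsilon<1$ and $0<\delta\le1/2$. A possibly randomized algorithm $A$ is an *$(m,\varepsilon,\delta)$-learner* for a class $\mathcal Q$ if, for every $\rho$, it maps a sample $\mathbf z\sim\rho^m$ to a prediction model such that $\mathcal E(A(\mathbf z))\le\inf_{f\in\mathcal Q}\mathcal E(f)+\varepsilon$ with probability at least $1-\delta$.

The output of $A$ is not restricted in any other way. We will run $A$ on artificial labels. For $|s|\le3/2$ and $|w|\le1/\kappa$, let $\nu_{s,w}$ be the distribution on $\{y_+,y_-\}$ with

$$\nu_{s,w}(y_+)=\frac{\ell'(s,y_-)+w}{\ell'(s,y_-)-\ell'(s,y_+)},\qquad\text{so that}\qquad\int\ell'(s,y)\,d\nu_{s,w}=-w.\tag{4}$$

By (1) and (2), $\nu_{s,0}(y_+)$ is Lipschitz in $s$ and stays at least $1/(2\kappa^2)$ away from $0$ and $1$. Hence the Kullback–Leibler divergence satisfies

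$$\mathrm{KL}(\nu_{s,0}\,\|\,\nu_{s',0})\le C(s-s')^2.\tag{5}$$

## 3. Interpretability of the prediction model

### 3.1 Evaluation of the interpretability

An *interpretation class* $\mathcal P$ is any nonempty set of measurable functions from $X$ to $[-1,1]$. As usual, classes are taken to be countable or pointwise separable, so that no measurability problems arise. Put $\mathcal E^*=\inf_{P\in\mathcal P}\mathcal E(P)$. The *excess risk* of $f$ is $\mathcal E(f)-\mathcal E^*$.

Following [1], the interpretation distance between $f$ and $P$ is

$$\mathcal E^P(f)=\operatorname{Var}_{\rho_X}(f-P)\le\|f-P\|^2.$$

Our upper bounds control the larger quantity $\|f-P\|^2$, and our lower bounds hold for the variance.

One more parameter is needed. Given a learner $A$ for $\mathcal P$, put $\Lambda=0$ in either of the following cases:

(a) all members of $\mathcal P$ agree at some point, as linear models do at the origin;

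(b) $A$ is also an $(m,\varepsilon,\delta)$-learner for the shifted models $\{P+b:P\in\mathcal P,\ |b|\le1/2\}$.

Otherwise put $\Lambda=\ln(1/\varepsilon)$.

### 3.2 Contradiction between exact interpretability and generalization

Interpretation distance zero can be expensive for nonconvex classes [7, 8]. The following example shows that convexity does not remove the cost of staying inside the class.

**Theorem 1.** Suppose $\ell$ is the square loss, $X=\{1,\dots,v\}$ and $\mathcal P=\{P:\|P\|_\infty\le v^{-1/2}\}$. For fixed $\delta$ and large $v$, this convex class has a $(v,6v^{-2/3},\delta)$-learner. However, if $v\le N\le v^2/100$, every proper learner with $N$ examples has, for some $\rho$, excess risk at least $1/(100\sqrt N)$ with probability greater than $1/3$.

A proper learner thus needs order $v^{4/3}$ examples to match what a black box does with $v$. Here every mixture of members of $\mathcal P$ is proper. So no method that only mixes interpretable models can be optimal for all classes, and the correction has to come from outside the convex hull.

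## 4. Error estimate of the interpretation class

In this section and in Section 6, $A$ is an $(m,\varepsilon,\delta)$-learner for $\mathcal P$.

### 4.1 Covering number estimate

A set is *$s$-separated* if its pairwise distances exceed $s$. A maximal $s$-separated subset is an $s$-cover.

**Theorem 2.** There is a number $d=C(1+m\varepsilon+\Lambda)\ge1$ with the following property. Suppose $\mu$ is any probability measure on $X$, $f\in\mathcal P$, $s\ge12\sqrt{\kappa\varepsilon}$, and $k\ge0$ is an integer. Then, in $L^2(\mu)$, every $s$-separated subset of $\mathcal P$ within distance $2^ks$ of $f$ has at most $e^{(k+1)d}$ elements.

This gives no information at scales below $\sqrt\varepsilon$. Those scales will be handled by $A$ itself.

### 4.2 Sample error estimate

Fix an auxiliary sample size $n$ and put

$$\beta=20\big(d+\ln(1/\delta)\big),\qquad r^2=K(\varepsilon+\beta/n),\tag{6}$$

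where $K\ge144\kappa$ depends only on $\kappa$ and is large enough for the next lemma.

**Lemma 1.** Suppose that for each integer $\omega\ge1$, called the *weight*, at most $e^{7\omega d}$ pairs of functions $(V,w)$ are given, with $|w(x)|\le4\kappa$ and $|V(x,y)|\le4\kappa|w(x)|$. Let $S$ consist of $n$ independent examples whose laws have average $\rho$. With probability at least $1-8e^{-\beta/2}$, every pair satisfies

$$\Big|\frac1n\sum_{z\in S}V(z)-\int V\,d\rho\Big|\le\frac{\sqrt\omega\,r\|w\|+\omega r^2}{4},\qquad\big|\|w\|_S-\|w\|\big|\le\sqrt\omega\,r.\tag{7}$$

**Proof:** We have $|V|\le16\kappa^2$, $\int V^2d\rho\le16\kappa^2\|w\|^2$ and $\beta/n\le r^2/K$. For large $K$, Bernstein's inequality gives the first bound outside probability $2e^{-\omega\beta}$. The first bound for $V=w^2$ implies the second. Finally, $\sum_{\omega\ge1}4e^{7\omega d-\omega\beta}\le8e^{-\beta/2}$. □

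For the analysis, fix $f^*\in\mathcal P$ with $\mathcal E(f^*)\le\mathcal E^*+r^2$.

**Lemma 2.** If $S\sim\rho^n$, then with probability at least $1-32e^{-\beta/2}$, all $f\in\mathcal P$ satisfy

$$\|f-f^*\|\le2\|f-f^*\|_S+10r,\qquad\|f-f^*\|_S\le2\|f-f^*\|+10r.\tag{8}$$

## 5. Optimal error bound of the equilibrium problem

The main theorem takes two inputs besides the learner. One is a prediction model $g$, for example a kernel machine or a neural network. The other is an interpretation model $P^\circ$, for example an expert's model or one fitted on separate data.

**Theorem 3.** Suppose $\mathcal P$ has an $(m,\varepsilon,\delta)$-learner and $n\ge1$. There is a procedure that receives $m+6n$ examples, a prediction model $g$ and a model $P^\circ\in\mathcal P$, and outputs a prediction model $\hat f$ and a model $\hat P\in\mathcal P$. For every $\rho$, with probability at least $1-2\delta$,

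$$\mathcal E(\hat f)\le\max\{\mathcal E(g),\mathcal E^*\},\qquad\mathcal E(\hat P)\le\mathcal E(P^\circ),\tag{9}$$

$$\|\hat f-\hat P\|^2\le C\Big(\varepsilon+\frac{m\varepsilon+\Lambda+\ln(1/\delta)}{n}\Big).\tag{10}$$

The model $g$ may depend on all but the last $n$ examples.

There is no remainder term in (9). The maximum cannot be dropped, since a model within distance $s$ of $\mathcal P$ has risk at least $\mathcal E^*-\kappa s$.

**Theorem 4.** Suppose $\mathcal P$ has an $(m,\varepsilon,\delta)$-learner and $0<\alpha\le1$. With at most

$$(1+\alpha)m+\alpha\,\frac{\Lambda+\ln(1/\delta)}{\varepsilon}+6$$

examples, one can output $\hat f$ and $\hat P\in\mathcal P$ such that, for every $\rho$, with probability at least $1-3\delta$,

$$\mathcal E(\hat f)-\mathcal E^*\le\varepsilon,\qquad\mathcal E^{\hat P}(\hat f)\le\|\hat f-\hat P\|^2\le C\varepsilon/\alpha.\tag{11}$$

For $0<\eta\le1$, let $\hat f_\eta$ be $\hat P$ plus the truncation of $\hat f-\hat P$ to $[-\eta,\eta]$. On the same event,

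$$\sup_x|\hat f_\eta(x)-\hat P(x)|\le\eta,\qquad\mathcal E(\hat f_\eta)-\mathcal E^*\le\frac C\alpha\min\Big\{\sqrt\varepsilon,\frac\varepsilon\eta\Big\}.\tag{12}$$

**Proof:** Apply Theorem 3 with $n=\lceil\frac\alpha6(m+(\Lambda+\ln(1/\delta))/\varepsilon)\rceil$, and let $g$ be the output of the learner on the first $m$ examples. This gives (11). With $w=\hat f-\hat P$, truncation increases the risk by at most $\kappa\int(|w|-\eta)_+\,d\rho_X\le\kappa\min\{\|w\|,\|w\|^2/(4\eta)\}$. □

Conversely, a bound on the sum of the excess risk and the interpretation distance is also a bound on the excess risk. So, up to constants and the additive term in the sample size, the equilibrium problem is exactly as hard as prediction with no interpretability requirement.

The next two theorems show that (11), (12) and the term $\Lambda$ cannot be improved in general. Both concern the square loss. Recall that any class of $M$ models has a learner with excess risk $C\ln(M/\delta)/N$ from $N$ examples, at confidence $1-\delta$ [9, 10].

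**Theorem 5.** Suppose $N\ge v\ge1$ and $\varepsilon_0=v/N$. There is a class of $2^v$ models, satisfying (a), for which the following holds. Consider a procedure with $N$ examples that, for every $\rho$, has excess risk at most $\tau$ on an event of probability at least $2/3$.

(1) If $\mathcal E^{\hat P}(\hat f)\le\eta^2$ on that event, then $\tau\ge\sqrt{\varepsilon_0}/25-4\eta$.

(2) If $\sup_x|\hat f-\hat P|\le\eta\le1/20$ on that event, then $\tau\ge10^{-4}\min\{\sqrt{\varepsilon_0},\varepsilon_0/\eta\}$.

**Theorem 6.** Fix $\delta$ and $C_1\ge1$. For arbitrarily small $\varepsilon$ there is a class that has an $(m,\varepsilon,\delta)$-learner with $m\le1/\varepsilon$, but for which $c\ln(1/\varepsilon)/(C_1\varepsilon)$ examples are needed to make both the excess risk and the interpretation distance at most $C_1\varepsilon$ with probability $2/3$.

## 6. Learning framework for the optimal bound

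Suppose the interpretation model has excess risk $\Delta$, much larger than $r^2$. To remove it by a step of length $O(r)$, we need a direction in which the risk falls with slope of order $\Delta/r$. To find one, we give $A$ labels whose signal has been weakened by a factor $t$, and divide the correction that it returns by $t$. In this way $A$ competes with a magnified piece of the class.

Split the data into $\mathbf z$, of size $m$, and $S_1,\dots,S_6$, each of size $n$. The constants $L,L'$ below depend only on $\kappa$.

**Step 1 (net).** Let $\mathcal N$ be a maximal $r$-separated subset of $\mathcal P$ for $\|\cdot\|_{S_1}$. It is finite.

**Step 2 (interpretation model).** Let $P_1$ minimize $\mathcal E_{S_2}$ over $\mathcal N$. Put $\hat P=P_1$ if

$$\mathcal E_{S_3}(P^\circ)-\mathcal E_{S_3}(P_1)>r\big(\|P^\circ-P_1\|_{S_3}+r\big),\tag{13}$$

and $\hat P=P^\circ$ otherwise. Define the residual $\xi$ and the *gain* $G$ of a function $\varphi$ by

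$$\xi(x,y)=-\ell'(\hat P(x),y),\qquad\langle\varphi,\xi\rangle=\int\varphi\xi\,d\rho,\qquad G(\varphi)=2\langle\varphi,\xi\rangle-\|\varphi\|^2.$$

**Step 3 (candidates).** For each $f\in\mathcal N$ put $\varphi_{f,0}=(f-\hat P)/(2\kappa)$. Also, for each integer $j\ge1$ with $\kappa^2\le2^j\le1/r$, relabel every $(x,y)\in\mathbf z$ by an independent draw from $\nu_{f(x),\,2^{-j}\xi(x,y)}$, and run $A$. Write its output as $f+u$, and let $\varphi_{f,j}$ be the truncation of $2^ju/\kappa$ to $[-\kappa,\kappa]$. The weight of $\varphi_{f,j}$ is $\omega=k+j$, where $k\ge1$ is the least integer with $\|f-\hat P\|_{S_1}\le2^kr$.

**Step 4 (selection).** Let $\hat\psi$ maximize $G_{S_4}(\psi)-\omega r^2$ over the functions $\psi=\varphi_{f,j}/2$, with the weights above, and the function $\psi=0$, with $\omega=0$.

**Step 5 (short correction).** Put

$$\tilde f=\hat P+\lambda\hat\psi,\qquad\lambda=\min\Big\{\frac1{2\kappa},\frac{Lr}{\|\hat\psi\|_{S_5}+r}\Big\}.$$

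**Step 6 (move towards $g$).** Put

$$\hat f=\tilde f+\theta(g-\tilde f),\qquad\theta=\min\Big\{1,\frac{L'r}{\|g-\tilde f\|_{S_6}+r}\Big\}.$$

For the analysis, condition on a sample $S_1$ that satisfies (8). Choose $f_0\in\mathcal N$ with $\|f_0-f^*\|_{S_1}\le r$, so that $\|f_0-f^*\|\le12r$. Define

$$R=\max\Big\{\|f-f_0\|:f\in\mathcal N,\ \mathcal E(f)-\mathcal E(f_0)\le\frac{\|f-f_0\|^2}{32\kappa}\Big\},$$

$$\Delta_0=\mathcal E(f_0)-\mathcal E^*,\qquad D=\|\hat P-f_0\|,\qquad U=r+R+D,\qquad\Gamma=U+\Delta_0/r.$$

Thus $R$ is the distance from $f_0$ to its farthest serious competitor in the net. The procedure does not know $\Gamma$. The next two lemmas show that this one quantity controls both the excess risk of $\hat P$ and the available gain.

**Lemma 3.** With probability at least $1-24e^{-\beta/2}$ over $S_2,S_3$,

$$\mathcal E(\hat P)\le\mathcal E(P^\circ),\qquad\mathcal E(\hat P)-\mathcal E^*\le Cr\Gamma.\tag{14}$$

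**Lemma 4 (amplification).** Given also $S_2$ and $S_3$, with probability at least $1-\delta$ some candidate $\varphi$ of Step 3 satisfies

$$G(\varphi)\ge c\Gamma^2-Cr^2,\qquad\omega\le C\Gamma/r.\tag{15}$$

**Proof of Theorem 3.** We work on the events of Lemmas 2–4 and treat Steps 4–6 in turn.

*Selection.* By Theorem 2, at most $\omega e^{2\omega d}\le e^{7\omega d}$ candidates have weight $\omega$. Apply Lemma 1 to $S_4$ with $V=2\psi\xi-\psi^2$ and $w=\psi$. It gives

$$|G_{S_4}(\psi)-G(\psi)|\le\|\psi\|^2/4+\omega r^2$$

for all $\psi$ in Step 4. For $\psi=\varphi/2$ we have $G(\psi)-\|\psi\|^2/4\ge G(\varphi)/2$. Comparing $\hat\psi$ with $0$ and with the candidate in (15), we obtain

$$W:=G(\hat\psi)+\tfrac14\|\hat\psi\|^2\ge\max\{0,\tfrac12G(\varphi)-2\omega r^2\}\ge\max\{0,c\Gamma^2-Cr^2\}.\tag{16}$$

*Short correction.* By Lemma 1, $\|\hat\psi\|\le\|\hat\psi\|_{S_5}+r\le\|\hat\psi\|+2r$. Hence $\|\tilde f-\hat P\|\le Lr$. Also $|\lambda\hat\psi|\le1/4$, so $\tilde f$ is a prediction model. By (3) and $\kappa\lambda\le1/2$,

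$$\mathcal E(\hat P)-\mathcal E(\tilde f)\ge\lambda\langle\hat\psi,\xi\rangle-\frac{\kappa\lambda^2}2\|\hat\psi\|^2\ge\frac\lambda2\Big(W+\frac14\|\hat\psi\|^2\Big)\ge0.\tag{17}$$

Let $L_1$ be a large constant. If $\Gamma\le L_1r$, then (14) and (17) give $\mathcal E(\tilde f)-\mathcal E^*\le CL_1r^2$.

If $\Gamma>L_1r$, then $W\ge c\Gamma^2$ by (16). When $\lambda=1/(2\kappa)$, the decrease in (17) is at least $c\Gamma^2\ge cL_1r\Gamma$. Otherwise $\lambda\ge Lr/(\|\hat\psi\|+2\Gamma)$, and the decrease is at least

$$cLr\,\frac{\Gamma^2+\|\hat\psi\|^2}{\|\hat\psi\|+2\Gamma}\ge cLr\Gamma.$$

The constants in (14) and (16) do not depend on $L$ or $L_1$. So we can fix $L,L_1$ large enough that the decrease exceeds $\mathcal E(\hat P)-\mathcal E^*$. In all cases, for a constant $C_2$,

$$\mathcal E(\tilde f)\le\mathcal E^*+C_2r^2.\tag{18}$$

*Move towards $g$.* Put $q=\|g-\tilde f\|$. By Lemma 1, $q\le\|g-\tilde f\|_{S_6}+r\le q+2r$. Hence $\|\hat f-\hat P\|\le(L+L')r$, which gives (10).

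If $\theta=1$, then $\hat f=g$. If $\theta<1$ and $L'\ge4$, then $q>(L'-2)r\ge2r$, and

$$\theta q^2\ge\frac{L'rq^2}{q+2r}\ge\frac{L'(L'-2)}2r^2.$$

Fix $L'$ so that the right side is at least $2\kappa C_2r^2$. Strong convexity and (18) give

$$\mathcal E(\hat f)\le\theta\mathcal E(g)+(1-\theta)\Big(\mathcal E(\tilde f)-\frac{\theta q^2}{2\kappa}\Big)\le\theta\mathcal E(g)+(1-\theta)\mathcal E^*.$$

Together with (14), this proves (9). The total failure probability is at most $\delta+(32+24+24)e^{-\beta/2}\le2\delta$. □

## 7. Application to kernel learning

When interpretable models fit the data poorly, one accepts a positive interpretation distance in exchange for accuracy. Suppose $\mathcal H$ is a hypothesis space of functions bounded by $1$, such as a ball in a reproducing kernel Hilbert space. In this section $\rho_X$ is known, a case also considered in [1], and $\mathcal P$ is any set of square integrable functions. It need not be learnable. Put

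$$\mathcal H_s=\Big\{h\in\mathcal H:\inf_{P\in\mathcal P}\mathcal E^P(h)\le s^2\Big\}.$$

The function $s\mapsto\inf_{h\in\mathcal H_s}\mathcal E(h)$ is the ideal trade-off curve.

**Theorem 7.** Suppose $\mathcal H$ has an $(m,\varepsilon,\delta)$-learner and $\mathcal H_s\ne\emptyset$. With the sample size and confidence of Theorem 4, one can output $\hat f$ with

$$\mathcal E(\hat f)\le\inf_{h\in\mathcal H_s}\mathcal E(h)+\varepsilon,\qquad\inf_{P\in\mathcal P}\sqrt{\mathcal E^P(\hat f)}\le s+C\sqrt{\varepsilon/\alpha}.$$

**Proof:** A learner for $\mathcal H$ is a learner for $\mathcal H_s$. Theorem 4, applied to $\mathcal H_s$, gives the risk bound and some $h\in\mathcal H_s$ with $\|\hat f-h\|^2\le C\varepsilon/\alpha$. The triangle inequality for the standard deviation gives the second bound. □

For example, take the square loss and a Sobolev ball whose entropy at scale $t$ is $O(t^{-p})$ with $p<2$. At fixed confidence one may take $\varepsilon=O(m^{-2/(2+p)})$ [12, Theorem 2 and Remark 4]. Every point of the trade-off curve is then reached at this rate, however irregular $\mathcal P$ may be.

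## 8. The proofs of the remaining results

**Proof of Theorem 2.** It suffices to show that an $(s/2)$-separated set $f_1,\dots,f_M\in\mathcal P$ within distance $s$ of $f$ has $M\le e^d$. Indeed, applying this at the radii $2^ks,\dots,s$ covers the relevant part of $\mathcal P$ by $e^{(k+1)d}$ balls of radius $s/2$. Each ball contains at most one point of an $s$-separated set.

We may assume $M\ge2$, so $s<4$. We first find a point $x_0$ and $M'\ge cMe^{-\Lambda}$ functions $q_i$, in the class learned by $A$, such that for $i\ne j$

$$|q_i|\le3/2,\qquad s/4\le\|q_i-q_j\|_\mu\le3s,\qquad|q_i(x_0)-q_j(x_0)|\le\sqrt\varepsilon.$$

In case (a), take $q_i=f_i$ and the point where they agree. Otherwise choose $x_0$ with $\frac1M\sum_i(f_i-f)^2(x_0)\le s^2$, which is possible by averaging over $\mu$. At least half of the values $f_i(x_0)$ lie within $2s$ of $f(x_0)$.

In case (b), cut this interval into $32$ pieces of length $s/8$ and keep the most populated piece. Shift the corresponding functions by at most $s/8\le1/2$ so that they agree at $x_0$. In the remaining case, cut the interval into at most $17/\sqrt\varepsilon$ pieces of length at most $\sqrt\varepsilon$, and keep the most populated piece without shifting.

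Put $p=144\kappa\varepsilon/s^2\le1$, and let $\mu'$ be $p\mu$ plus an atom of mass $1-p$ at $x_0$. Then

$$9\kappa\varepsilon\le\|q_i-q_j\|^2_{\mu'}\le C\varepsilon.$$

Let $\rho_i$ have marginal $\mu'$ and conditional label distribution $\nu_{q_i(x),0}$. By (3) and (4), under $\rho_i$ we have $\|A(\mathbf z)-q_i\|_{\mu'}^2\le2\kappa\varepsilon$ with probability at least $1/2$. These balls are disjoint, so $A$ identifies $i$ with probability at least $1/2$. By (5), $\mathrm{KL}(\rho_i^m\|\rho_j^m)\le Cm\varepsilon$. Fano's inequality gives $\frac12\ln M'\le Cm\varepsilon+\ln2$. □

**Proof of Lemma 2.** Let $S'$ be an independent copy of $S$, and let $T$ be the pooled sample. Condition on the $n$ unordered pairs formed by the $i$-th examples of $S$ and $S'$. Each of $S,S'$ then consists of independent examples whose average law is the empirical measure of $T$.

Take a maximal $r$-separated subset of $\mathcal P$ for $\|\cdot\|_T$. For a member $f$, put $h=f-f^*$, and let its weight be the least $k\ge1$ with $\|h\|_T\le2^kr$. By Theorem 2, at most $e^{2kd}$ members have weight $k$. Moreover $\sqrt k\,r\le r+\|h\|_T/3$. By Lemma 1, outside probability $16e^{-\beta/2}$, both $\|h\|_S$ and $\|h\|_{S'}$ lie in $[\frac23\|h\|_T-r,\frac43\|h\|_T+r]$. Each is therefore at most twice the other plus $3r$.

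Every $f\in\mathcal P$ is within $\sqrt2\,r$ of one member in both norms. So, for all $f\in\mathcal P$ and $h=f-f^*$,

$$\|h\|_{S'}\le2\|h\|_S+8r,\qquad\|h\|_S\le2\|h\|_{S'}+8r.\tag{19}$$

Now fix $S$ such that some $f$ violates (8). By Lemma 1, this $f$ satisfies $|\|h\|_{S'}-\|h\||\le r$ with probability at least $1/2$ over $S'$, and then it violates (19). Hence (8) fails with probability at most $32e^{-\beta/2}$. □

**Proof of Lemma 3.** If $\|f-f_0\|\le2^kr$ with $k\ge1$, then (8) gives $\|f-f^*\|_{S_1}\le2^{k+5}r$. By Theorem 2, the set $\mathcal N_k=\{f\in\mathcal N:\|f-f_0\|\le2^kr\}$ has at most $e^{7kd}$ elements. Put

$$J(f)=\mathcal E(f)-\mathcal E(f_0)-\mathcal E_{S_2}(f)+\mathcal E_{S_2}(f_0).$$

By the choice of $P_1$, we have $\mathcal E(P_1)-\mathcal E(f_0)\le J(P_1)$. Below, Lemma 1 is applied with $V=\ell(f(x),y)-\ell(f'(x),y)$ and $w=f-f'$.

First we locate $P_1$. Give the pair $(f,f_0)$ the least weight $k\ge1$ with $f\in\mathcal N_k$. Lemma 1 yields $|J(f)|\le\sqrt k\,2^{k-1}r^2$. If $\|P_1-f_0\|>R$ and $P_1$ has weight $k\ge2$, the definition of $R$ gives

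$$\frac{4^{k-1}r^2}{32\kappa}<\sqrt k\,2^{k-1}r^2,$$

so $k\le C$. Thus $P_1\in\mathcal N_{k_0}$ for an integer $k_0\ge1$ that does not depend on $S_2$ and satisfies $2^{k_0}r\le C(R+r)$.

Next we bound $J$ on $\mathcal N_{k_0}$ by chaining. Put $T_0=\{f_0\}$ and $T_{k_0+1}=\mathcal N_{k_0}$. For $1\le i\le k_0$, let $T_i$ be a maximal $2^{k_0-i}r$-separated subset of $\mathcal N_{k_0}$ for $\|\cdot\|$. By Theorem 2 and the count above, $|T_i|\le e^{7id}$ for $1\le i\le k_0+1$. Link each point of $T_i$ to a nearest point of $T_{i-1}$. The link has length at most $2^{k_0-i+1}r$, and we give it weight $i$. Summing (7) along the chain from $P_1$ to $f_0$,

$$\mathcal E(P_1)-\mathcal E(f_0)\le\frac{r^2}4\sum_{i=1}^{k_0+1}\big(\sqrt i\,2^{k_0-i+1}+i\big)\le C2^{k_0}r^2\le Cr(R+r).\tag{20}$$

Finally, apply Lemma 1 to $S_3$ and the pair $(P^\circ,P_1)$, with weight $1$. The left side of (13) then differs from $\mathcal E(P^\circ)-\mathcal E(P_1)$ by at most the right side. If (13) holds, it follows that $\mathcal E(\hat P)<\mathcal E(P^\circ)$. If it fails, then $\hat P=P^\circ$ and

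$$\mathcal E(\hat P)-\mathcal E(P_1)\le2r\big(\|\hat P-P_1\|+2r\big)\le CrU.$$

In both cases (20) gives $\mathcal E(\hat P)-\mathcal E^*\le\Delta_0+CrU\le Cr\Gamma$. □

**Proof of Lemma 4.** Let $f_1\in\mathcal N$ attain the maximum defining $R$. By (8), both $f_0$ and $f_1$ are within $68U$ of $\hat P$ in $\|\cdot\|_{S_1}$. So their candidates have weight at most $C\Gamma/r+j$. Put $L_0=676\kappa^3$.

*First case: $\Delta_0<L_0rU$.* Here $\Gamma\le(1+L_0)U$. Let $f$ be whichever of $f_0,f_1$ is farther from $\hat P$, and put $w=f-\hat P$. Then $\|w\|\ge\max\{D,R/2\}\ge(U-r)/3$. Since $\mathcal E(\hat P)\ge\mathcal E^*$,

$$\mathcal E(f)-\mathcal E(\hat P)\le\Delta_0+\frac{R^2}{32\kappa}\le\Delta_0+\frac{\|w\|^2}{8\kappa}.$$

By (3), $\langle w,\xi\rangle\ge3\|w\|^2/(8\kappa)-\Delta_0$. Therefore

$$G(\varphi_{f,0})=\frac{\langle w,\xi\rangle}\kappa-\frac{\|w\|^2}{4\kappa^2}\ge\frac{(U-r)^2}{72\kappa^2}-L_0rU\ge c\Gamma^2-Cr^2.$$

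*Second case: $\Delta_0\ge L_0rU$.* Here $\Gamma\le2\Delta_0/r$. Put $h=f^*-f_0$ and $a=13r$, so that $\|h\|^2+2\varepsilon\le a^2$. By (3),

$$-\int\ell'(f_0(x),y)\,h(x)\,d\rho\ge\mathcal E(f_0)-\mathcal E(f^*)\ge\Delta_0-r^2.$$

Replacing $f_0$ by $\hat P$ inside $\ell'$ changes the integral by at most $\kappa D\|h\|$. Hence

$$\kappa a\ge\langle h,\xi\rangle\ge\Delta_0-r^2-12\kappa rD\ge\Delta_0/2.\tag{21}$$

Choose the integer $j$ with

$$\frac{\Delta_0}{4\kappa a^2}<2^j\le\frac{\Delta_0}{2\kappa a^2}.$$

The choice of $L_0$ gives $2^j>\kappa^2$, and (21) gives $2^j\le1/r$. So $(f_0,j)$ occurs in Step 3. Also $j\le2^j\le\Gamma/r$.

Put $t=2^{-j}$. The pair $(f_0,j)$ does not depend on $\mathbf z$. So the relabeled examples in this one call are independent and identically distributed, with marginal $\rho_X$. With probability at least $1-\delta$, the risk of the output $f_0+u$ under their law exceeds that of $f^*=f_0+h$ by at most $\varepsilon$. Expanding both risks around $f_0$ by (3) and (4),

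$$-t\langle u,\xi\rangle+\frac{\|u\|^2}{2\kappa}\le-t\langle h,\xi\rangle+\frac{\kappa\|h\|^2}2+\varepsilon.$$

Multiply by $-2/(\kappa t^2)$ and use (21). This gives

$$G\Big(\frac u{\kappa t}\Big)\ge\frac{\Delta_0}{\kappa t}-\frac{a^2}{t^2}\ge\frac{\Delta_0}{2\kappa t}\ge\frac{\Delta_0^2}{8\kappa^2a^2}\ge c\Gamma^2.$$

Finally, $G(\varphi)=\int\xi^2d\rho-\int(\varphi-\xi)^2d\rho$ and $|\xi|\le\kappa$. So truncation to $[-\kappa,\kappa]$ does not decrease the gain. □

Theorems 1 and 5 use the following form of Assouad's lemma [23].

**Lemma 5.** Suppose the laws $\rho_\sigma$, $\sigma\in\{\pm1\}^v$, have a common marginal and labels $\pm2$. Suppose that flipping one $\sigma_i$ changes the conditional mean only on a set of mass $p/v$, from $\pm\gamma$ to $\mp\gamma$, where $\gamma=\frac1{10}\sqrt{v/(pN)}\le1$. Then every estimator of $\sigma$ from $N$ examples makes, for some $\sigma$, at least $v/10$ errors with probability greater than $1/3$.

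**Proof:** Neighbouring sample laws have divergence at most $\frac43N(p/v)\gamma^2=1/75$, hence total variation at most $0.1$. For uniform $\sigma$, the expected fraction of errors is therefore at least $0.45$. So the fraction is at least $0.1$ with probability at least $0.35/0.9>1/3$. □

**Proof of Theorem 1.** Put $a=v^{-1/2}$ and $\lambda=v^{-1/3}$. From $v$ examples, output $f(x)=\lambda\bar y_x$, where $\bar y_x$ is the mean label at $x$, or $0$ if $x$ is unseen. Let $f_\rho$ be the regression function. For points of mass $p_x>0$ put $q_x=1-(1-p_x)^v$, and let $T=\sum_xp_xf_\rho(x)\bar y_x$. Then $\mathbb ET=\sum_xp_xq_xf_\rho(x)^2$, and

$$\mathcal E(f)-\mathcal E^*\le4\lambda^2-2\lambda T+2a\sum_xp_x|f_\rho(x)|\le4\lambda^2+\frac{a^2}{2\lambda}\sum_x\frac{p_x}{q_x}+2\lambda|T-\mathbb ET|.$$

Since $(1-p_x)^v\le1/(1+vp_x)$, we have $\sum_xp_x/q_x\le2$. The first two terms are thus at most $5v^{-2/3}$.

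If $n_x$ counts the examples at $x$, then $\mathbb E[\mathbf 1_{n_x>0}/n_x]\le2/(vp_x)$. So the conditional variance of $T$ given the inputs has mean at most $32/v$. The events $\{n_x>0\}$ are negatively correlated, so the conditional mean has variance at most $16\sum_xp_x^2(1-p_x)^v\le16/v$. By Chebyshev's inequality, the third term exceeds $v^{-2/3}$ with probability at most $192v^{-1/3}$.

For the lower bound, use Lemma 5 with the uniform marginal, $p=1$ and $f_\rho(i)=\gamma\sigma_i$. Here $\gamma\ge a$, so $a\sigma$ is optimal in $\mathcal P$ at every point. A point with $\hat P(i)\sigma_i\le0$ adds at least $a\gamma/v$ to the excess risk. Hence $v/10$ errors cost at least $a\gamma/10=1/(100\sqrt N)$. □

**Proof of Theorem 5.** Let $X=\{0,\pm1,\dots,\pm v\}$, $P_\sigma(0)=0$ and $P_\sigma(\pm i)=\pm\sigma_i$. Give mass $p/(2v)$ to each nonzero point and the rest to $0$. Take labels $\pm2$ with $f_\rho=\gamma P_\sigma$, where $\gamma=\frac1{10}\sqrt{\varepsilon_0/p}$. Each wrong sign in $\hat P$ costs $4\gamma p/v$. By Lemma 5, for some $\sigma$ and some outcome in the success event,

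$$\tau\ge\mathcal E(\hat f)-\mathcal E^*\ge\frac{\sqrt{p\varepsilon_0}}{25}+2\int(\hat f-\hat P)(\hat P-f_\rho)\,d\rho_X.$$

The function $\hat P-f_\rho$ has mean zero, is bounded by $2$, and is supported on a set of mass $p$. In part (1), take $p=1$. The last term is then at least $-4\eta$. In part (2), the last term is at least $-4\eta p$. Take $p=\min\{1,\varepsilon_0/(200\eta)^2\}$, for which $\gamma\le1$ because $\eta\le1/20$. □

**Proof of Theorem 6.** Let $X=\{\pm1\}^M\times\{0,\dots,M-1\}$ and $\varepsilon=M^{-5}$. For $1\le j\le M$, put

$$P_j(x,k)=\frac{x_j}2+\frac{((j+k)\bmod M)-(M-1)/2}{2M}.$$

Any two of these models differ by at least $1/(2M)$ at every point.

For large $M$, $m=\lceil CM^4\ln(M/\delta)\rceil\le1/\varepsilon$ examples estimate all $M$ risks within $\zeta=1/(48M^2)$, with probability $1-\delta$. If the empirical minimizer leads by more than $2\zeta$, output it, since it is then optimal. Otherwise output the midpoint of the two leaders, whose excess risk is at most $3\zeta-1/(16M^2)=0$.

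For the lower bound, take the uniform marginal and labels $\pm2$ with mean $\gamma x_i$, where $\gamma=6\sqrt{C_1\varepsilon}$. All $P_j$ have mean zero and the same norm, so $\mathcal E(P_j)-\mathcal E(P_i)=\gamma$ for $j\ne i$. As in the previous proof, success implies $\mathcal E(\hat P)-\mathcal E^*\le C_1\varepsilon+4\sqrt{C_1\varepsilon}<\gamma$. Thus $\hat P$ identifies $i$. The divergence per example between any two of these laws is at most $C\gamma^2$, so Fano's inequality requires $c\ln M/\gamma^2$ examples. □

## 9. Conclusion

In this paper, the equilibrium problem between generalization performance and interpretation distance was reduced to unrestricted learning, for every bounded interpretation class. Any excess risk $\varepsilon$ that a black box can guarantee can also be guaranteed at interpretation distance $O(\varepsilon)$ from one model of the class. Requiring a much smaller distance can raise the excess risk to order $\sqrt\varepsilon$. Requiring every prediction to lie within $\eta$ of its explanation leads to the worst-case order $\min\{\sqrt\varepsilon,\varepsilon/\eta\}$.

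These conclusions concern estimation error, and the approximation error of the class remains. For the square loss, condition (2) requires the learner to accept labels in a somewhat wider range than the models use. The framework may call the learner exponentially many times, and efficient versions for particular classes remain to be found.
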